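# On the length of the Halpern-type Proximal Point Algorithm for generalized monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach proved that the Halpern-type proximal point algorithm HPPA converges strongly for maximally $\rho$-comonotone operators $A$ with a zero ($\rho\le 0$), provided that the infimum of the step sizes exceeds $-2\rho$. Under the same assumptions we ask when the iterates have finite length. For constant steps and the classical weights $1/(n+2)$, an error bound $\mathrm{dist}(x,zer\,A)\le\omega(\|v\|)$, $v\in Ax$, guarantees finite length in every Hilbert space if and only if $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$. The bound on the length is explicit, and the condition is necessary already in $\mathbb R^3$. For the weights $c/(n+1+c)$ with $0\le c<1$, even a Hölder error bound may fail to give finite length. For constant steps and operators on $\mathbb R^d$ definable in a polynomially bounded o-minimal structure, we prove finite length for all weights $c(n+n_0)^{-a}<1$ with $c\ge0$ and $0<a\le1$. Every other o-minimal structure contains a counterexample for some such weights.

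**Keywords:** Generalized monotone operators, Halpern-type proximal point algorithm, finite length, modulus of regularity, o-minimal structures.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 03C64

## 1 Introduction

The Proximal Point Algorithm PPA ([23]) approximates a zero of an operator $A\subseteq H\times H$ in a Hilbert space $H$ by iterating the resolvents $J_{\gamma_nA}:=(I+\gamma_nA)^{-1}$. Adding an anchor $u\in H$ in the manner of Halpern [15] gives the HPPA

$$x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\gamma_nA}x_n .$$

Both algorithms make sense for operators which are only *$\rho$-comonotone* ([5, 10]), meaning that

$$\langle x-y,v-w\rangle\ge\rho\|v-w\|^2\quad\text{for all }(x,v),(y,w)\in A,$$

with $\rho$ possibly negative. Kohlenbach [17] treated this class under the condition $\inf\gamma_n>-2\rho$. For the PPA he obtained a rate of convergence from a modulus of regularity. For the HPPA he proved strong convergence to the zero nearest to $u$, with a rate of metastability.

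Here we study the stronger property that the *length* $\sum_n\|x_{n+1}-x_n\|$ is finite. For minimization problems there is a developed theory of finite length, based on the Kurdyka–Łojasiewicz inequality ([19, 2]) or on self-contracted curves ([11]). The closest analogue of our first result is the integral growth condition for convex functions in [6]. These arguments use an objective function, which is not available for a general monotone or comonotone operator. Such an operator may make the iterates rotate. Error bounds are known to give rates of convergence ([7, 18], and [3] for Halpern iterations), but a rate of convergence does not limit the number of turns. For the classical weights $1/(n+2)$ of [24], the sharp general bound on the residual is of order $1/n$ ([21]) and just fails to be summable.

We prove two characterizations, both for maximally $\rho$-comonotone operators with a zero and constant steps $\gamma>-2\rho$.

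1. For the weights $1/(n+2)$, an error bound with gauge $\omega$ forces finite length in all Hilbert spaces exactly when $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$ (Theorems 3.3 and 4.1). This covers every Hölder bound, and it covers $\omega(s)=|\log s|^{-k}$ exactly when $k>2$. The weights are critical: for $c/(n+1+c)$ with $0\le c<1$, in particular for the PPA, some Hölder regular operator has an orbit of infinite length (Proposition 4.2).

2. An o-minimal structure is polynomially bounded exactly when the HPPA has finite length for all operators definable in it and all weights $c(n+n_0)^{-a}<1$ with $c\ge0$, $0<a\le1$ (Corollary 5.4). So finite length holds for all semialgebraic operators. The negative part is in contrast with Kurdyka's theorem on gradient flows [19], which holds in every o-minimal structure.

In Section 3 we use a potential function of the kind familiar from [12, 20], and we allow variable steps as in [16]. The additional idea is to compare the given orbit with one that is restarted on the resolvent curve at a much earlier time. Related comparisons of anchored trajectories occur in [25]. Section 5 rests on a three-point inequality which says that a definable monotone map cannot rotate slowly without dissipation.

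## 2 Preparatory results

We fix a real Hilbert space $H$, numbers $\rho\le0$ and $\gamma>-2\rho$, and a maximally $\rho$-comonotone operator $A$ with $Z:=zer\,A\ne\emptyset$. All step sizes satisfy $\gamma_n\ge\gamma$. For $\lambda\ge\gamma$, the resolvent $J_{\lambda A}$ is single-valued and defined on all of $H$, and its fixed point set is $Z$ ([5], see also [17, Proposition 2.2 and Remark 3.3]).

The following is a form of the averagedness result of [5].

**Lemma 2.1.** *Let $\lambda\ge\gamma$, $T:=J_{\lambda A}$, $F:=I-T$, $\beta:=1+2\rho/\gamma\in(0,1]$ and $D(x,y):=\langle x-y,Fx-Fy\rangle$. Then*

$$\|Fx-Fy\|^2\le2D(x,y),\qquad\|Tx-Ty\|^2\le\|x-y\|^2-\beta D(x,y).$$

**Proof:** Put $\Delta:=\|x-y\|^2-\|Tx-Ty\|^2$. Since $Fx\in\lambda A(Tx)$,

$$\Delta=\|Fx-Fy\|^2+2\langle Tx-Ty,Fx-Fy\rangle\ge\beta\|Fx-Fy\|^2.$$

Both claims follow from $2D(x,y)=\Delta+\|Fx-Fy\|^2$. □

In particular, $Z$ is closed and convex. Given $u,x_0\in H$, let $p$ be the projection of $u$ onto $Z$, and let $b>0$ satisfy $b\ge\|u-p\|,\|x_0-p\|$. All the points $x_n$, $J_{\gamma_nA}x_n$ and $J_{\lambda A}u$ lie in $\overline B(p,b)$.

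**Definition 2.2.** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\to0$. The operator $A$ is *$\omega$-regular* on a set $U$ if

$$\mathrm{dist}(x,Z)\le\omega(\|v\|)\quad\text{for all }(x,v)\in A\text{ with }x\in U.$$

On a ball, a gauge is the inverse form of a modulus of regularity in the sense of [18] and [17, Definition 3.5].

By Browder's theorem [9], the unique solution $y(\alpha)$ of

$$y=\alpha u+(1-\alpha)J_{\gamma A}y,\qquad 0<\alpha\le1,\tag{1}$$

converges strongly to $p$ as $\alpha\to0$. We measure the progress of this curve by

$$G(\lambda):=\|u-p\|^2-\Big(1+\frac{2\rho}{\lambda}\Big)\|u-J_{\lambda A}u\|^2,\qquad\lambda\ge\gamma .$$

**Lemma 2.3.** *$G(\lambda)\le b^2$, and $G(\lambda)\to0$ as $\lambda\to\infty$. If $A$ is $\omega$-regular on $\overline B(p,b)$, then*

$$G(\lambda)\le2b\,\omega(2b/\lambda)+2|\rho|b^2/\lambda .$$

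**Proof:** The first claim is clear. The second follows from $J_{\lambda A}u=J_{\gamma A}y(\gamma/\lambda)$. For the third, put $z:=J_{\lambda A}u$. The vector $(u-z)/\lambda\in Az$ has norm at most $2b/\lambda$. Hence

$$\|u-p\|-\|u-z\|\le\mathrm{dist}(z,Z)\le\omega(2b/\lambda),$$

and so $\|u-p\|^2-\|u-z\|^2\le2b\,\omega(2b/\lambda)$. Now write

$$G(\lambda)=(1+2\rho/\lambda)\big(\|u-p\|^2-\|u-z\|^2\big)+2|\rho|\,\|u-p\|^2/\lambda.\qquad□$$

## 3 The HPPA under a modulus of regularity

In this section the steps $\gamma_n\ge\gamma$ are arbitrary and

$$t_n:=\gamma_0+\dots+\gamma_n,\qquad\alpha_n:=\gamma_{n+1}/t_{n+1}.$$

For constant steps this gives $\alpha_n=1/(n+2)$. Put

$$w_n:=J_{\gamma_nA}x_n,\qquad v_n:=\frac{x_n-w_n}{\gamma_n}\in Aw_n,\qquad q_n:=u-p-t_nv_n .$$

The HPPA then takes the form

$$t_{n+1}(w_{n+1}-p)=t_n(w_n-p)+\gamma_{n+1}q_{n+1}.\tag{2}$$

We use the potential

$$E_n:=\|q_n\|^2+2t_n\big(\langle v_n,w_n-p\rangle-\rho\|v_n\|^2\big).$$

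**Lemma 3.1.** *$\|q_n\|^2\le E_n$ and $E_{n+1}\le E_n$.*

**Proof:** The first claim is comonotonicity applied to $(w_n,v_n)$ and $(p,0)$.

For the second, write $t,w,v$ for the data at $n$, write $t',w',v'$ for those at $n+1$, and put $g:=t'-t$. By (2),

$$w'-w=\frac g{t'}(u-w-t'v')=\frac gt(u-w'-t'v').$$

Insert these expressions into $\langle w'-w,v'\rangle-\langle w'-w,v\rangle\ge\rho\|v'-v\|^2$ and multiply by $2tt'/g$. This gives

$$2t'\langle u-w',v'\rangle-2t'^2\|v'\|^2-2t\langle u-w,v\rangle+2tt'\langle v,v'\rangle\ge\frac{2\rho}g\,tt'\|v'-v\|^2 .$$

We also have

$$\begin{aligned}
2tt'\langle v,v'\rangle&=t^2\|v\|^2+t'^2\|v'\|^2-\|t'v'-tv\|^2,\\
tt'\|v'-v\|^2&=\|t'v'-tv\|^2-g\,(t'\|v'\|^2-t\|v\|^2),\\
E_n&=\|u-p\|^2+t^2\|v\|^2-2t\langle u-w,v\rangle-2\rho t\|v\|^2 .
\end{aligned}$$

So the inequality reads $E_n-E_{n+1}\ge(1+2\rho/g)\|t'v'-tv\|^2\ge0$. □

The next theorem needs no regularity assumption. Put $K:=\gamma_0/(\gamma+2\rho)\ge1$.

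**Theorem 3.2.** *For every $n$, with $N:=t_n/\gamma_0$,*

$$E_n\le3\sup_{\lambda\ge\gamma_0N^{1/3}}G(\lambda)+96Kb^2N^{-1/3}.$$

*In particular $t_nv_n\to u-p$, $w_n\to p$ and $\|w_{n+1}-w_n\|=o(\alpha_n)$.*

**Proof:** The value of the potential at $t=\lambda$, $w=J_{\lambda A}u$, $v=(u-w)/\lambda$ is $G(\lambda)$. Hence $G\ge0$. From $\|\gamma_0v_0\|\le2b$ we get $E_0\le17b^2$, which settles the case $N<3$.

Let $N\ge3$ and $\lambda:=\gamma_0N^{1/3}$, so that $\gamma_0\le\lambda\le t_n/2$. Let $m\ge1$ be least with $t_m>\lambda$, and write $G:=G(t_m)$.

*The restarted orbit.* Put $z:=J_{t_mA}u$ and

$$\tilde w_{m-1}:=\tilde w_m:=z,\qquad\tilde v_m:=(u-z)/t_m.$$

From there continue with the HPPA. We have $\tilde q_m=z-p$, so the new orbit satisfies (2) from the index $m-1$ on. Since $\tilde E_m=G$, Lemma 3.1 gives $\|\tilde q_k\|^2\le\tilde E_k\le G$ for $k\ge m$. By (2), $\tilde w_k-p$ is a convex combination of $\tilde q_m,\dots,\tilde q_k$. Hence also $\|\tilde w_k-p\|\le\sqrt G$.

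*Comparison.* Put $\delta_k:=t_k(w_k-\tilde w_k)$. For $k\ge m$ we have $\delta_{k-1}=\delta_k+\gamma_kt_k(v_k-\tilde v_k)$. By comonotonicity,

$$\|\delta_{k-1}\|^2\ge\|\delta_k\|^2+\gamma_k(\gamma_k+2\rho)\|q_k-\tilde q_k\|^2.$$

As $\|\delta_{m-1}\|\le2b\lambda$, it follows that

$$\|\delta_k\|\le2b\lambda,\qquad(\gamma+2\rho)\sum_{k\ge m}\gamma_k\|q_k-\tilde q_k\|^2\le4b^2\lambda^2.$$

The indices $k\le n$ with $t_k>t_n/2$ are at least $m$, and their steps $\gamma_k$ add up to at least $t_n/2$. So one of them satisfies

$$e:=\|q_k-\tilde q_k\|\le(8Kb^2N^{-1/3})^{1/2},\qquad f:=\|w_k-\tilde w_k\|\le4bN^{-2/3}.$$

Now write

$$E_k=\|q_k\|^2+2\langle u-p-q_k,w_k-p\rangle+\frac{2|\rho|}{t_k}\|u-p-q_k\|^2$$

and compare term by term with $\tilde E_k$. Using $\|u-p-\tilde q_k\|\le2b$ and $2|\rho|/t_k\le2/N$, we obtain

$$\begin{aligned}
E_k&\le G+(2e\sqrt G+e^2)+(4bf+2e\sqrt G+2ef)+\tfrac2N(2b+e)^2\\
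&\le3G+6e^2+16b^2(N^{-2/3}+N^{-4/3}+N^{-1})\\
&\le3G+96Kb^2N^{-1/3}.
\end{aligned}$$

Since $E_n\le E_k$, the estimate is proved.

Lemma 2.3 now gives $q_n\to0$, and (2) gives $w_n\to p$. The last claim follows from

$$w_{n+1}-w_n=\alpha_n\big(q_{n+1}-(w_n-p)\big).\tag{3}$$

□

**Theorem 3.3.** *If $A$ is $\omega$-regular on $\overline B(p,b)$, then*

$$\sum_{n=0}^\infty\|w_{n+1}-w_n\|\le\Lambda:=121\sqrt K\,b+15\sqrt b\int_0^{2b/\gamma_0}\frac{\sqrt{\omega(s)}}s\,ds .$$

*The length of $(x_n)$ is at most $\Lambda+2b\,(1+\sum_n|\alpha_{n+1}-\alpha_n|)$. For constant steps this equals $\Lambda+3b$.*

**Proof:** By Theorem 3.2 and Lemma 2.3, $\|q_n\|\le Q(t_n/\gamma_0)$ for the nonincreasing function

$$Q(N):=\sqrt{6b\,\omega\big(2b\gamma_0^{-1}N^{-1/3}\big)}+10\sqrt K\,b\,N^{-1/6}.$$

By (2),

$$\alpha_n\|w_n-p\|\le\|w_n-p\|-\|w_{n+1}-p\|+\alpha_n\|q_{n+1}\|.$$

Together with (3) and $\alpha_n\le\int_{t_n}^{t_{n+1}}dt/t$, this gives

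$$\sum_n\|w_{n+1}-w_n\|\le b+2\sum_n\alpha_n\|q_{n+1}\|\le b+2\int_1^\infty Q(N)\frac{dN}N\le\Lambda .$$

The claim about $(x_n)$ follows from $x_{n+1}=\alpha_nu+(1-\alpha_n)w_n$ and $\|x_1-x_0\|\le2b$. □

**Remark 3.4.** A sequence of length at most $L$ has at most $L/\varepsilon$ successive fluctuations of size $\varepsilon$. It therefore has the rate of metastability $\tilde g^{(\lfloor L/\varepsilon\rfloor)}(0)$, where $\tilde g(n):=n+g(n)$. The bound $\Lambda$ depends only on $\omega,b,\rho,\gamma$ and $\gamma_0$.

## 4 Optimality of the integral condition

We write $X\lesssim Y$ for $X\le CY$ with a constant $C$ that is independent of the running variables. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

As in [14], we prescribe a rotating orbit and then extend it to a maximally monotone operator. Here the orbit is a thin helix. Its rotating part alone is not monotone, and the motion along the axis makes up the deficit.

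**Theorem 4.1.** *Let $\omega$ be a gauge with $\int_0^1\sqrt{\omega(s)}\,ds/s=\infty$. There is a maximally monotone operator $A$ on $\mathbb R^3$ with $zer\,A=\{0\}$, which is $\omega$-regular on $\mathbb R^3$, such that the HPPA with $\gamma_n=1$, $\alpha_n=1/(n+2)$ and $x_0=u=(0,1)$ has infinite length.*

**Proof:** 1) *Scales.* Put

$$L_j:=(4/3)^j,\qquad\Omega_j:=\tfrac12\,\omega(e^{-L_{j+1}}/8),\qquad d_j:=\Omega_j-\Omega_{j+1}.$$

The assumption gives $\sum L_j\sqrt{\Omega_j}=\infty$. Since $\sqrt{\Omega_j}\le\sum_{i\ge j}\sqrt{d_i}$ and $\sum_{j\le i}L_j\le4L_i$, also $\sum L_j\sqrt{d_j}=\infty$. Let $J:=\{j\ge j_0:d_j\ge L_j^{-4}\}$, with $j_0$ large. The omitted terms are summable, so

$$\sum_{j\in J}L_j\sqrt{d_j}=\infty.\tag{4}$$

2) *The orbit.* Fix a smooth $\varphi$ with $\varphi=1$ on $(-\infty,1]$, $\varphi'<0$ on $(1,4/3)$ and $\varphi=0$ on $[4/3,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[1.1,1.2]$ and equals $1$ on $[1.14,1.16]$. For a small $\eta\in(0,1)$, put $S_j:=\eta\sqrt{d_j}$ and $\theta_j:=e^{-3L_j/4}$. Define

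$$z(t):=\sum_{j\in J}d_j\,\varphi\Big(\frac{\log t}{L_j}\Big),\qquad a_j(t):=\frac{S_j}{\theta_j}\chi\Big(\frac{\log t}{L_j}\Big),\qquad\zeta(t):=\sum_{j\in J}\frac{a_j(t)}te^{i\theta_jt}.$$

These functions are constant near $t=0$. Put $w(t):=(\zeta(t),z(t))$ and, for $t\ge1$,

$$v(t)=(\xi(t),y(t)):=\frac{u-tw(t)+(t-1)w(t-1)}t .$$

If $A$ is maximally monotone and contains all pairs $(w(t),v(t))$, then induction shows that $J_Ax_n=w(n+1)$.

The function $z$ is positive and nonincreasing and tends to $0$. By the choice of $\Omega_j$,

$$2z(t)\le\omega(1/(8t)).\tag{5}$$

For large $j_0$, the functions $z$, $tz'$ and $t^2z''$ are uniformly small. Hence

$$\frac1{2t}\le y(t)\le\frac2t,\qquad y'(t)\le-\frac1{2t^2}.\tag{6}$$

Call $t$ *active for* $j\in J$ if $\log t/L_j\in[1.09,1.21]$. At inactive times, $\zeta=\xi=0$. On the larger interval $I_j$ where $\log t/L_j\in[1.05,1.25]$, we have

$$\theta_jt\ge t^{1/4},\qquad\theta_j^2t\lesssim1/L_j,\qquad-z'(t)\gtrsim d_j/(L_jt).$$

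On $I_j$ we can write $\xi=-i\sin\theta_j\cdot\zeta-r$, where

$$r(t):=\Big((1-\cos\theta_j)a_j(t)+\big(a_j(t)-a_j(t-1)\big)e^{-i\theta_j}\Big)\frac{e^{i\theta_jt}}t.$$

Since $|a_j'|+t|a_j''|\lesssim S_j/(\theta_jL_jt)$, we get on $I_j$

$$|\zeta|\le S_jt^{-1/4},\qquad|\xi|+|\zeta'|\lesssim\frac{S_j}t,\qquad|r'|\lesssim\frac{S_j}{L_jt^2}.\tag{7}$$

The constants here depend only on $\varphi$ and $\chi$. On the support of $a_j$ we have $z\ge\varphi(1.2)d_j$ and $|\zeta|\le d_jL_j^2e^{-L_j/4}$. So $|\zeta|\le z$ everywhere if $j_0$ is large.

3) *Monotonicity.* We claim that for small $\eta$ and all $1\le t<\tau$,

$$|\langle\zeta(t)-\zeta(\tau),\xi(t)-\xi(\tau)\rangle|\le\tfrac12\big(z(t)-z(\tau)\big)\big(y(t)-y(\tau)\big).\tag{8}$$

This is clear if both times are inactive.

Suppose that $\tau\le2t$ and that one of the two times is active for $j$. Then $[t,\tau]\subseteq I_j$. The term $-i\sin\theta_j\cdot\zeta$ contributes nothing to the inner product. By (7), the left side of (8) is $\lesssim\eta^2d_j(\tau-t)^2/(L_jt^3)$. The right side is $\gtrsim d_j(\tau-t)^2/(L_jt^3)$.

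Suppose that $\tau>2t$. Put $m(t):=S_jt^{-1/8}$ if $t$ is active for $j$, and $m(t):=0$ if $t$ is inactive. By (7), the left side of (8) is $\lesssim(m(t)^2+m(\tau)^2)/t$. Moreover

$$m(t)^2\lesssim\eta^2\big(z(t)-z(2t)\big),\qquad m(\tau)^2\lesssim\eta^2\big(z(\tau/2)-z(\tau)\big),$$

and $y(t)-y(\tau)\ge1/(4t)$ by (6). This proves (8).

By (8), the pairs $\big(w(t),(\xi(t),y(t)/2)\big)$ form a monotone set. Let $A_0$ be a maximally monotone extension. Its graph is closed, so it contains $(0,0)$.

4) *The error bound.* For $0<\sigma\le z(1)$, put

$$k(\sigma):=\sup\{y(t)/2:t\ge1,\ z(t)<\sigma\},\qquad g(\sigma):=\int_0^\sigma k.$$

Put $g(0):=0$ and $g:=\infty$ on $(z(1),\infty)$. Then $g$ is convex and nondecreasing, and $y(t)/2\in\partial g(z(t))$. Define

$$f(\zeta,z):=g(\max\{|\zeta|,|z|\}),\qquad A:=A_0+\partial f.$$

Since $0\in D(A_0)\cap\operatorname{int}\operatorname{dom}f$, the operator $A$ is maximally monotone by Rockafellar's sum theorem ([4]), and $0\in A0$. From $|\zeta(t)|\le z(t)$ we get $(0,y(t)/2)\in\partial f(w(t))$. Thus $v(t)\in Aw(t)$.

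Let $(x,v)\in A$ with $x=(\zeta,z)\neq0$. Put $\sigma:=\max\{|\zeta|,|z|\}$, and let $t\ge1$ be largest with $z(t)=\sigma$. For $\tau>t$ put $\lambda:=z(\tau)/\sigma<1$. We have $k\ge y(\tau)/2$ on $(z(\tau),\sigma]$. Using also $(0,0)\in A_0$, we obtain

$$\langle v,x\rangle\ge\frac{f(x)-f(\lambda x)}{1-\lambda}\ge\frac{\sigma\,y(\tau)}2 .$$

Let $\tau\downarrow t$. As $\|x\|\le2\sigma$, (6) gives $\|v\|\ge1/(8t)$. So $zer\,A=\{0\}$, and $\|x\|\le\omega(\|v\|)$ by (5).

5) *Length.* Where $\chi(\log t/L_j)=1$, we have

$$|\zeta(t)-\zeta(t-1)|\ge|\zeta(t)|\sin\theta_j\ge S_j/(2t).$$

The integers $t$ in this range contribute $\gtrsim\eta L_j\sqrt{d_j}$. By (4), the sequence $(J_Ax_n)$ has infinite length. Since $(\alpha_n)$ is monotone and $\alpha_n\le1/2$, so has $(x_n)$. □

For weaker anchoring, Theorem 3.3 fails even for Hölder gauges.

**Proposition 4.2.** *Let $0\le c<1$ and $0<\mu<1-c$. There is a maximally monotone operator on $\ell^2$, regular with a gauge $Cs^{\mu/(1+\mu)}$, for which the HPPA with $\gamma_n=1$, $\alpha_n=c/(n+1+c)$ and a suitable $x_0=u$ has infinite length.*

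**Proof:** Regard $\ell^2(\mathbb C)$ as a real space. Put

$$\theta_k:=2^{-k},\qquad u:=(\theta_k^\mu)_k,\qquad U:=\{x:|x_k|\le\theta_k^\mu\text{ for all }k\}.$$

Let $Ax:=(i\theta_kx_k)_k+N_U(x)$, where $N_U$ is the normal cone. Normal vectors are radial in each coordinate. So $(x,v)\in A$ implies $|x_k|\le\min\{\theta_k^\mu,\|v\|/\theta_k\}$, and hence $\|x\|\lesssim\|v\|^{\mu/(1+\mu)}$.

Fix $k$, write $\theta:=\theta_k$, and let $X_n$ be the $k$-th coordinate of the $n$-th iterate divided by $\theta^\mu$. The iterates stay in $U$, so

$$X_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+i\theta}X_n.$$

Solving this recursion gives

$$\binom{n+c}n(1+i\theta)^nX_n=\sum_{j=0}^n\binom{j+c-1}j(1+i\theta)^j .$$

Let $\theta^{-2}/2\le n\le\theta^{-2}$. As $\theta\to0$, the sum equals $(e^{i\pi c/2}+o(1))\theta^{-c}$. This is trivial for $c=0$. For $c>0$ and fixed $M$, the terms with $j>M/\theta$ contribute $O(M^{c-1}\theta^{-c})$ by Abel summation. The sum of the other terms, multiplied by $\theta^c$, converges to $\Gamma(c)^{-1}\int_0^M s^{c-1}e^{is}ds$. This integral expression tends to $e^{i\pi c/2}$ as $M\to\infty$.

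Hence $|X_n|\gtrsim\theta^c$. Since $\alpha_n\lesssim\theta^2$, we get $|X_{n+1}-X_n|\gtrsim\theta^{1+c}$ for small $\theta$. The length is therefore $\gtrsim\theta_k^{\mu+c-1}$ for all large $k$. □

**Remark 4.3.** The strict inequality $\gamma>-2\rho$ is needed as well. The operator $A=-I$ on $\mathbb R$ is maximally $(-1)$-comonotone with gauge $\omega(s)=s$, and $J_{2A}=-I$. For $\alpha_n=1/(n+2)$ and $x_0=u=1$, the iterates are $1,0,\frac13,0,\frac15,\dots$

## 5 The HPPA for definable comonotone operators

From now on $H=\mathbb R^d$ and $\gamma_n=\gamma$. We use $T=J_{\gamma A}$, $F$ and $D$ from Lemma 2.1.

"Definable" refers to an o-minimal expansion of the real field ([13]). Such a structure is *polynomially bounded* if every definable function of one variable grows at most polynomially. The semialgebraic sets and the globally subanalytic sets are examples. We use the following facts.

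* (D1) A definable family of nonempty sets has a definable selection. A definable function of $\lambda\in\mathbb R$ is $C^2$ and monotone for large $\lambda$, and its derivative is definable ([13]).
* (D2) In a polynomially bounded structure, a definable $f$ which is not ultimately zero satisfies $f(\lambda)\sim C\lambda^k$ and $\lambda f'(\lambda)/f(\lambda)\to k$, for some $C\ne0$ and $k\in\mathbb R$. In every other o-minimal structure, $\exp$ is definable ([22]).
* (D3) A definable nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a definable nonexpansive extension to $\mathbb R^d$ ([1]).

The next lemma is an approximate form of angle-boundedness in the sense of [8]. Its proof differentiates along a definable curve of counterexamples, a device familiar from [19].

**Lemma 5.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and definable in a polynomially bounded structure. Let $p\in\mathbb R^d$ and $\kappa>0$. There is $C_\kappa\ge1$ with the following property. Suppose that $0<\sigma\le S$, $C_\kappa\sigma\le\ell\le\min\{1,R\}$ and, for $i=1,2$,*

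$$\|y_0-p\|\le R,\quad\|Fy_0\|\le S,\quad\|y_i-y_0\|\le\ell,\quad\|Fy_i-Fy_0\|\le\sigma .$$

*Then*

$$|\langle y_1-y_0,Fy_2-Fy_0\rangle|\le\kappa\ell\sigma+C_\kappa\Big(RS\sum_{i<j}D(y_i,y_j)\Big)^{1/2}.$$

**Proof:** Suppose that no $\lambda\ge1$ can serve as $C_\kappa$. By (D1), we can choose counterexamples $y_i,R,S,\ell,\sigma$ as definable functions of $\lambda$. Put $v_i:=Fy_i$, $Y_i:=y_i-y_0$ and $V_i:=v_i-v_0$. Since $|\langle Y_1,V_2\rangle|\le\ell\sigma$, we have

$$|\langle Y_1,V_2\rangle|>\kappa\ell\sigma,\qquad D(y_i,y_j)\le\frac{(\ell\sigma)^2}{\lambda^2RS}.\tag{9}$$

Regard everything as a function of $t=\log\lambda$. Primes denote derivatives in $t$, and $t\to\infty$. By (D2), every definable $f$ satisfies $f',f''=O(|f|)$, and $f'\to0$ if $f$ is bounded. Also $\ell'/\ell\to-k$ and $\sigma'/\sigma\to-l$ for some real $k,l$. Here $k\ge0$ because $\ell\le1$, and $l\ge k+1$ because $\ell/\sigma\ge\lambda$. Since $Y_i/\ell$ and $V_i/\sigma$ are bounded,

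$$Y_i'=-kY_i+o(\ell),\qquad V_i'=-lV_i+o(\sigma).\tag{10}$$

For $i\ne j$ consider

$$g_{ij}(\tau):=D\big(y_i(t+\tau),y_j(t)\big)\ge0 .$$

We have $g_{ij}''=O(RS)$ on $[-1,1]$. Apply Taylor's formula at $\tau=\pm\ell\sigma/(\lambda RS)$. With (9), this gives

$$|g_{ij}'(0)|\le g_{ij}(0)/|\tau|+O(RS|\tau|)=O(\ell\sigma/\lambda).$$

Now $g_{ij}'(0)=\langle y_i',v_i-v_j\rangle+\langle y_i-y_j,v_i'\rangle$. So for $\{i,j\}=\{1,2\}$,

$$\langle Y_i',V_j\rangle+\langle Y_j,V_i'\rangle=g_{i0}'(0)+g_{0j}'(0)-g_{ij}'(0)=o(\ell\sigma).$$

By (10), both

$$k\langle Y_1,V_2\rangle+l\langle Y_2,V_1\rangle\quad\text{and}\quad k\langle Y_2,V_1\rangle+l\langle Y_1,V_2\rangle$$

are $o(\ell\sigma)$. As $k^2\ne l^2$, it follows that $\langle Y_1,V_2\rangle=o(\ell\sigma)$. This contradicts (9). □

**Theorem 5.2.** *Let $A$ be definable in a polynomially bounded structure. Let $\alpha_n=c(n+n_0)^{-a}$ with $c\ge0$, $0<a\le1$, $n_0>0$ and $\alpha_0<1$. Then for all $u,x_0$ there is $\eta>0$ with*

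$$s_n:=\|x_{n+1}-x_n\|=O(n^{-1-\eta}).$$

*In particular, $(x_n)$ has finite length.*

**Proof:** 1) *A polynomial rate of convergence.* Let $c>0$ and put $y_n:=y(\alpha_n)$, with $y$ from (1). The curve $y$ is definable and tends to $p$. By (D2) there is $\delta\in(0,\min\{a,c\})$ with $\|y_{n+1}-y_n\|\lesssim n^{-1-\delta}$. Since $\|x_{n+1}-y_n\|\le(1-\alpha_n)\|x_n-y_n\|$, induction gives

$$\|x_n-y_n\|\lesssim n^{a-1-\delta},\qquad\text{and so}\qquad\|x_n-p\|\lesssim n^{-\delta}.\tag{11}$$

If $c=0$, we take $a=1$ and let $p$ denote the limit of $(x_n)$. The Łojasiewicz inequality ([13]) bounds $\mathrm{dist}(x,Z)$ on bounded sets by a multiple of a positive power of $\|Fx\|$. For an averaged map such a bound implies $\|x_n-p\|\lesssim n^{-\delta}$ for some $\delta\in(0,1)$, by [7, Theorem 3.3].

2) *The case $a<1$.* Put

$$\lambda_n:=(1-\alpha_n)^{-1},\qquad k_n:=\lambda_{n-1}-\lambda_n,\qquad h_n:=\lambda_n\|u-x_{n+1}\|^2.$$

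We have $u-Tx_n=\lambda_n(u-x_{n+1})$. Apply the identity

$$\|\lambda X-\mu Y\|^2=\lambda\mu\|X-Y\|^2+(\lambda-\mu)(\lambda\|X\|^2-\mu\|Y\|^2)$$

to the inequality $\|Tx_n-Tx_{n-1}\|\le s_{n-1}$. This gives

$$(1+\alpha_n)s_n^2\le s_{n-1}^2+k_n(h_n-h_{n-1}).$$

Write $h_n=\lambda_n\|u-y_n\|^2+r_n$. The increments of the first summand are $O(n^{-1-\delta})$, and $r_n=O(n^{a-1-\delta})$ by (11). Also $k_n=O(n^{-1-a})$ and $k_n-k_{n+1}=O(n^{-2-a})$. Thus $U_n:=s_n^2-k_{n+1}r_n$ satisfies

$$(1+\alpha_n)U_n\le U_{n-1}+C\alpha_nn^{-2-\delta}.$$

Since $n\alpha_n\to\infty$, induction gives $U_n\lesssim n^{-2-\delta}$. Hence $s_n\lesssim n^{-1-\delta/2}$.

3) *The case $a=1$: a block of almost constant speed.* Fix $\eta\in(0,\delta/4)$ and suppose that $s_n>n^{-1-\eta}$ for infinitely many $n$. For each such $n$, let $N\le n$ maximize $N^2s_N$. This produces arbitrarily large $N$ with

$$s:=s_N\ge N^{-1-\eta},\qquad s_n\le4s\quad(N/2\le n\le N).$$

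Below, $N\to\infty$ along these values. Put $L:=\lfloor N^{1-2\eta}\rfloor$ and $I:=\{N-2L,\dots,N\}$. Then $L/N^2=o(s)$, and $s\lesssim N^{-\delta}$.

For $n\ge N/2$, the recursion gives

$$\|x_{n+j+1}-x_{n+1}\|\le\|Tx_{n+j}-Tx_n\|+Cj/N^2 .$$

With $j=1$ this shows that $s_n\ge(1-o(1))s$ on $I$. For $n,n+j\in I$, squaring and using Lemma 2.1 gives

$$\|x_{n+j+1}-x_{n+1}\|^2\le\|x_{n+j}-x_n\|^2-\beta D(x_n,x_{n+j})+C'j^2s/N^2 .$$

Summing over $n$, we obtain

$$\sum_{n:\ n,n+j\in I}D(x_n,x_{n+j})\lesssim j^2s^2 .$$

There are $O(\log^2N)$ pairs of powers of two $1\le P'\le P\le L$. By averaging over $k\in\{N-2L,\dots,N-L\}$, we find one $k$ such that for all these pairs

$$\frac1{PP'}\sum_{0\le i<P}\ \sum_{0\le j<P'}D(x_{k+i},x_{k+j})\lesssim\frac{P^2s^2\log^2N}L .\tag{12}$$

4) *Mean velocities.* Put $e_j:=x_{k+j}-x_{k+j+1}$. Then $e_j=Fx_{k+j}-\alpha_{k+j}(u-Tx_{k+j})$. For $0\le j\le L$, the last term is $O(1/N)$ and varies by $O(L/N^2+N^{-1-\delta})=o(s)$. Hence, uniformly in $j$,

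$$Fx_{k+j}-Fx_k=e_j-e_0+o(s),\qquad\|Fx_{k+j}-Fx_k\|\le9s,\qquad\|Fx_k\|\lesssim sN^\eta.\tag{13}$$

For $1\le h\le L$ define

$$m_h:=\frac2{h(h+1)}\sum_{i=1}^h(x_k-x_{k+i})=\sum_{j=0}^{h-1}\pi_h(j)e_j,\qquad\pi_h(j):=\frac{2(h-j)}{h(h+1)}.$$

Here $\pi_h$ is a probability vector with entries at most $2/h$. We have

$$m_1=e_0,\qquad\|m_h\|\le4s,\qquad\|m_{h+1}-m_h\|\le16s/h,\qquad\|m_h\|\lesssim N^{-\delta}/h.$$

Put $\tau:=1/(4(d+1))$ and $\kappa:=\tau/(600(d+1))$. Fix an integer $h_0\ge\max\{3C_\kappa,128/\kappa\}$. By (12), (13) and Lemma 2.1, $m_{h_0}=e_0+o(s)$. So $\|m_{h_0}\|^2>s^2/2$ for large $N$. On the other hand, there is $h_1\ge h_0$ with $h_1s\lesssim N^{-\delta}$ and $\|m_{h_1}\|\le s/2$. Note that $h_1\lesssim N^{1+\eta-\delta}=o(L)$.

Let $h_0\le h\le h_1$ and $1\le h'\le h$. Apply Lemma 5.1 to the points $x_k,x_{k+i},x_{k+j}$ with

$$\ell=4hs,\qquad\sigma=9s,\qquad R=CN^{-\delta},\qquad S=CsN^\eta,$$

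where $C$ is a large constant. Average over $i$ uniformly distributed in $\{1,\dots,h\}$ and, independently, over $j$ distributed according to $\pi_{h'}$. By Jensen's inequality and (12), the square root contributes

$$\lesssim hs\log N\,(RS/L)^{1/2}\lesssim hs^2N^{(4\eta-\delta)/2}\log N=o(hs^2).$$

With (13) this yields

$$\tfrac{h+1}2\,|\langle m_h,m_{h'}-m_1\rangle|\le36\kappa hs^2+o(hs^2),$$

uniformly in $h$ and $h'$. Comparing with the case $h'=h$, we get for large $N$

$$\big|\langle m_h,m_{h'}\rangle-\|m_h\|^2\big|\le146\kappa s^2\qquad(h_0\le h'\le h\le h_1).\tag{14}$$

5) *Dimension count.* For $i=0,\dots,d+1$, let $h(i)$ be the first $h\ge h_0$ with $\|m_h\|^2\le(\frac12-i\tau)s^2$. Then $h_0<h(0)\le\dots\le h(d+1)\le h_1$. Put $\mu_i:=m_{h(i)}/s$. Beyond $h_0$, consecutive values of $\|m_h\|^2$ differ by at most $\kappa s^2$. So (14) gives

$$\big|\langle\mu_i,\mu_j\rangle-\big(\tfrac12-\tau\max\{i,j\}\big)\big|\le147\kappa .$$

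The Gram matrix of the $d+1$ vectors $\mu_{i-1}-\mu_i$ therefore differs from $\tau I$ by at most $588\kappa<\tau/(d+1)$ in each entry. Hence it is nonsingular, which is impossible in $\mathbb R^d$. □

**Theorem 5.3.** *Consider an o-minimal structure which is not polynomially bounded, and let $0<c<1/2$. There is a definable maximally monotone operator on $\mathbb R^3$ with a zero and with the following property. For every sufficiently large $n_0$, the HPPA with $\gamma_n=1$, $\alpha_n=c/(n+n_0)$, $u=(0,1)$ and a suitable $x_0$ has infinite length.*

**Proof:** By (D2), logarithms and real powers are definable. Fix $k\in(c,1/2)$. For large real $t$ and a small $\eta>0$, put

$$z(t):=\frac1{\log t},\qquad R(t):=\frac{\eta\,t^{-k}}{\log t},\qquad\Theta(t):=\sqrt{1-t^{2k-2}}+it^{k-1},$$

$$y(t):=\frac ct+\Big(1-\frac ct\Big)z(t-1)-z(t),\qquad m(t):=\Big(1-\frac ct\Big)\frac{R(t-1)}{R(t)}\overline{\Theta(t)}-1 .$$

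The function $m=\mu+i\nu$ does not depend on $\eta$. Since $k<1/2$,

$$y\sim c/t,\qquad\mu\sim(k-c)/t,\qquad\nu\sim-t^{k-1}.$$

By (D1) and l'Hôpital's rule, these equivalences may be differentiated. Choose $t_0$ so large that the resulting estimates hold on $[t_0,\infty)$ and that $R$ and $\mu R$ are positive and decreasing there. Let $\Gamma$ consist of $(0,0)$ and all pairs

$$\big((\zeta,z(t)),\ (m(t)\zeta,y(t))\big),\qquad t\ge t_0,\quad|\zeta|=R(t).$$

We show that $\Gamma$ is monotone. Since $(0,0)$ is a limit of the other points, it suffices to compare two of these. Let their parameters be $t\le\tilde t$, and mark the values at $\tilde t$ by a tilde. Put $h:=\min\{1,(\tilde t-t)/t\}$. Then

$$\begin{aligned}
\langle\zeta-\tilde\zeta,m\zeta-\tilde m\tilde\zeta\rangle&\ge\mu R^2+\tilde\mu\tilde R^2-R\tilde R\,|\overline m+\tilde m|\\
&\ge(R-\tilde R)(\mu R-\tilde\mu\tilde R)-\frac{R\tilde R(\nu-\tilde\nu)^2}{2(\mu+\tilde\mu)}\\
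&\ge-\frac{C\eta^2h^2}{t\log^2t}.
\end{aligned}$$

On the other hand, $(z-\tilde z)(y-\tilde y)\gtrsim h^2/(t\log^2t)$. So $\Gamma$ is monotone for small $\eta$.

Apply (D3) to the nonexpansive map $x+v\mapsto x-v$, $(x,v)\in\Gamma$. This gives a definable maximally monotone operator $A\supseteq\Gamma$.

Let $n_0\ge t_0+1$. For $t\in n_0-1+\mathbb N$, define $\zeta_t$ by

$$\zeta_{n_0-1}:=R(n_0-1),\qquad\frac{\zeta_t}{R(t)}=\Theta(t)\frac{\zeta_{t-1}}{R(t-1)}.$$

Let $(w(t),v(t))\in\Gamma$ be the corresponding pairs. By the definition of $y$ and $m$,

$$w(t)+v(t)=\frac ct\,u+\Big(1-\frac ct\Big)w(t-1)\qquad(t\ge n_0).$$

So the HPPA started at $x_0:=w(n_0-1)+v(n_0-1)$ satisfies $J_Ax_n=w(n+n_0-1)$. Finally,

$$|\zeta_t-\zeta_{t-1}|\ge R(t)\,t^{k-1}=\frac\eta{t\log t},$$

which is not summable. As in Theorem 4.1, it follows that $(x_n)$ has infinite length. □

**Corollary 5.4.** *For an o-minimal expansion of the real field, the following are equivalent.*

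1. *The structure is polynomially bounded.*
2. *Every HPPA sequence has finite length, for every definable maximally $\rho$-comonotone operator with a zero ($\rho\le0$), every constant step $\gamma>-2\rho$, and all weights as in Theorem 5.2.*

**Remark 5.5.** Unlike the bound in Theorem 3.3, the constants in Theorem 5.2 are not explicit. Theorem 5.3 uses $c<1/2$. We do not know whether definability in an arbitrary o-minimal structure implies finite length for the classical weights $1/(n+2)$. By Theorem 3.3, a counterexample would have to violate the integral condition.
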